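# A Nyquist Threshold on Great Circles for Nonconvex Recovery of Sparse Signals on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many spikes on a cubature grid of $\mathbb S^2$ can always be recovered from the Fourier coefficients of degree at most $L$ by global $\ell_q$ minimization, $0<q\le1$. The grids have separation of order $1/L$, comparable positive weights, and degree of precision at least $(2+\varepsilon)L$. We show that the answer is governed by one number $D$, the largest density of nodes along great-circle arcs, measured in units of the Nyquist rate. If $D<1$, the lower limit as $L\to\infty$ of the recoverable sparsity has order $q^{-2}$ as $q\to0$. If $D>1$, it has order $q^{-1}$. In the same limit, the unavoidable noise amplification for $s$ spikes is $e^{\Theta(\sqrt s)}$ and $e^{\Theta(s)}$, respectively. No other order occurs, except possibly at $D=1$. Well-separated spherical designs with $O(L^2)$ nodes exist arbitrarily close to the threshold on both sides.

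**Key words.** sparse recovery, quasi-norm, spherical design, Nyquist density, plurisubharmonic function

**AMS subject classifications.** 90C26, 65D32, 94A12, 32U05

## 1. Introduction

A signal concentrated at a few points of the unit sphere $\mathbb S^2$ often has to be recovered from its Fourier coefficients of low degree. Let $\mathbb P_L$ be the space of spherical polynomials of degree at most $L$. Take a cubature rule with nodes $\boldsymbol x_1,\dots,\boldsymbol x_n$ and weights $w_j>0$. Let $Y$ be the matrix of values of an orthonormal basis of $\mathbb P_L$ at the nodes, and put $W=\operatorname{diag}(w_j)$ and $A=YW^{1/2}$. Chen and Womersley [8] recover a sparse vector $v^*$ from data $b$ with $\|Av^*-b\|_2\le\sigma$ by solving

$$\min\ \|v\|_q^q\quad\text{s.t.}\quad\|Av-b\|_2\le\sigma. \tag{1}$$

They bound the error under a null space condition. They recommend $q<1$ together with spherical designs, that is, rules with equal weights. Their analysis leaves open how much sparsity a given $q$ can handle, and which property of the nodes decides this.

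Let $s_q(L)$ be the largest $s$ such that every $s$-sparse $v^*$ is the unique global minimizer of (1) with $b=Av^*$ and $\sigma=0$. Let

$$\mu_s(L)=\min\{\|Av\|_2:\ \|v\|_2=1,\ \|v\|_0\le s\}.$$

There are two $s$-sparse signals at distance $\sigma/\mu_{2s}$ whose data differ by $\sigma$. Hence no method has worst-case error below $\sigma/(2\mu_{2s})$.

*Example 1.1.* Suppose that $2L+2$ nodes of equal weight are equally spaced on the equator. The vector that alternates between $1$ and $-1$ on these nodes and vanishes elsewhere lies in $\ker A$. Thus the Nyquist rate on a great circle is about one node per arc of length $\pi/L$.

We show that nearly collinear runs of nodes above this rate decide the order of recovery. For families of rules satisfying Assumption 2.1 below, we define a line density $D$, normalized so that the Nyquist rate is $1$. Theorems 3.4 and 4.3 give the following orders as $q\to0$ and $s\to\infty$, with constants depending on the family.

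| | $\liminf_L s_q(L)$ | $-\log\liminf_L\mu_s(L)$ |
|---|---|---|
| $D<1$ | $\asymp q^{-2}$ | $\asymp\sqrt s$ |
| $D>1$ | $\asymp q^{-1}$ | $\asymp s$ |

The condition $D<1$ is a count of nodes near arcs of a single length $M/L$. Nevertheless, it controls all supports of up to $cL^2$ nodes, including those lying near curves of high degree.

Recovery on the sphere with a separated support was proved by Bendory, Dekel, and Feuer [1]. For arbitrary supports on a one-dimensional grid, see Donoho [12] and Demanet and Nguyen [10]. In several dimensions, Kunis and Nagel [16] and Li [18] give singular value bounds whose exponents are linear in the cluster size, also for generic clusters.

The closest work is that of Diab and Batenkov [11]. For clusters of a fixed number $s$ of points with shrinking diameter, they obtain the exponent $s-1$ for collinear points and an exponent of order $\sqrt s$ for generic planar points. Here the spacing stays of order $1/L$, the size $s$ grows, and the bounds hold for all supports at once. The threshold arises in this regime. Its value is that of Beurling's interpolation theorem on the line [3].

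Section 2 defines the line density. Section 3 proves the recovery guarantees, and section 4 proves the matching limits. Section 5 constructs spherical designs on both sides of the threshold.

## 2. Cubature rules and their line density

We consider one rule for each $L$ in an infinite set of degrees.

**Assumption 2.1.** *There are $h,\varepsilon>0$ and $\nu\ge1$, independent of $L$, such that*

(a) *$|\boldsymbol x_i-\boldsymbol x_j|\ge h/L$ for $i\ne j$;*

(b) *$\max_j w_j\le\nu\min_j w_j$;*

(c) *the rule is exact on $\mathbb P_{2L'}$, where $L'=\lceil(1+\varepsilon)L\rceil$.*

Condition (c) asks slightly more than the precision $2L$ used in [8]. Unless stated otherwise, the positive constants $c,C,L_0$ depend only on the family and may change from line to line.

By (a), a cap of radius $r/L$ contains at most $C(1+r^2)$ nodes. By (c), no nonzero element of $\mathbb P_{L'}$ vanishes at all nodes. Hence

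$$(L'+1)^2\le n\le CL^2,\qquad cL^{-2}\le w_j\le CL^{-2},\qquad AA^T=I. \tag{2}$$

**Definition 2.2.** *Let $N_L(M,r)$ be the largest number of nodes within geodesic distance $r/L$ of a great-circle arc of length $M/L$. The line density of the family is*

$$D=\pi\inf_{M>0}\frac{N(M)}M,\qquad\text{where}\quad N(M)=\lim_{r\downarrow0}\limsup_{L\to\infty}N_L(M,r).$$

We write $\operatorname{sinc}t=(\sin t)/t$.

## 3. Conditions for recovery

We construct band-limited Lagrange functions of size $e^{C\sqrt k}$ for sets of $k$ nodes. The combination of an auxiliary polynomial with $L^2$ estimates goes back to Bombieri [4]. Weights with poles were used for density theorems by Berndtsson and Ortega Cerdà [2].

For $z\in\mathbb C^2$ write $y=\operatorname{Im}z$. Let $B(x,\rho)$ denote an open ball in $\mathbb C^2$, and let

$$\mathcal Lu(\xi)=\sum_{j,l}\frac{\partial^2u}{\partial z_j\partial\bar z_l}\,\xi_j\bar\xi_l$$

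be the Levi form. We abbreviate plurisubharmonic to psh and use four classical results.

- **Mahler [19].** If $Q$ has degree at most $d$ in each of two variables, the sum of the moduli of its coefficients is at most $4^d$ times the geometric mean of $|Q|$ on the unit torus.
- **Lelong [17].** If an entire function $P\not\equiv0$ on $\mathbb C^2$ vanishes to order $N$ at $x$, the trace of $\mathcal L\log|P|$ has mass at least $c_0N$ in $B(x,1)$, with $c_0>0$ absolute.
- **Hörmander [15, Theorem 4.4.2].** If $\Phi$ is psh on $\mathbb C^2$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}$.
- **Turán [21].** A sum $V$ of $k$ exponentials with real frequencies satisfies $\sup_I|V|\le(C|I|/|I'|)^{k-1}\sup_{I'}|V|$ for intervals $I'\subset I$.

The first lemma gives a weight that is strongly curved in at least one direction near each point of an arbitrary set. It is similar in spirit to Guth's visibility lemma [14].

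**Lemma 3.1.** *Given $\rho,\Lambda,\eta>0$, there is $C$ with the following property. For every set $T\subset\mathbb R^2$ of $k\ge1$ points, there are real unit vectors $\mathbf n_x$, $x\in T$, and a smooth psh function $\varphi$ on $\mathbb C^2$ such that*

$$-C\sqrt k\le\varphi(z)\le\eta|y|+C,\qquad\mathcal L\varphi(\xi)\ge\Lambda|\mathbf n_x\cdot\xi|^2\ \text{ on }B(x,\rho). \tag{3}$$

*Proof.* After rounding the points and increasing $\rho$ by one, we may assume $T\subset\mathbb Z^2$. Fix a smooth $\kappa\ge0$ of integral one, supported in $B(0,\rho+2)$, with $\kappa\ge\kappa_0>0$ on $B(0,\rho+1)$. Fix an integer $N\ge2\Lambda/(c_0\kappa_0)$.

*Step 1: most points of a periodic set.* Let $R$ be a positive integer, and let $E\subset\mathbb Z^2$ be a union of at most $\tau$ classes modulo $R\mathbb Z^2$, where $\tau\ge1$. Put $d=\lceil N\sqrt\tau\rceil$. Since $(2d+1)^2>\tau N^2$, there is a trigonometric polynomial

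$$P(z)=\sum_{|\alpha|_\infty\le d}c_\alpha e^{2\pi i\alpha\cdot z/R},\qquad\sum|c_\alpha|=1,$$

that is real on $\mathbb R^2$ and vanishes to order at least $N$ on $E$. Put $u=\log|P|$, $U=u*\kappa$, and $\beta=2\sqrt2\pi d/R$. Then $u\le\beta|y|$.

For $x\in E$, let $H_x$ be the integral of the Levi matrix of $u$ over $B(x,1)$. It is positive semidefinite with trace at least $c_0N$. It is real because $u(\bar z)=u(z)$. On $B(x,\rho)$ we have $\mathcal LU\ge\kappa_0H_x$. So $U$ satisfies the second inequality of (3), with $\mathbf n_x$ a real eigenvector for the larger eigenvalue of $H_x$.

By Mahler's inequality, for each fixed $y$ the nonnegative function $\beta|y|-u$ has mean at most $2\beta|y|+3d$ over a period. Hence the numbers

$$m_x=\|\kappa\|_\infty\int_{B(x,2\rho+2)}(\beta|y|-u)$$

have sum at most $C_1R^2d$ over all classes. Put $\gamma=8C_1R^2d/\tau$. The set $E'=\{x\in E:m_x>\gamma\}$ has at most $\tau/8$ classes, and $U\ge-\gamma$ on $B(x,\rho)$ for $x\in E\setminus E'$.

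Take a smooth convex nondecreasing $\chi$ with $\chi(t)=t$ for $t\ge0$ and $\chi(t)=-1$ for $t\le-2$. The function $\chi(U+\gamma)-\gamma$ is smooth and psh. It lies between $-\gamma-1$ and $\beta(|y|+\rho+2)$, and it equals $U$ on $B(x,\rho)$ for $x\in E\setminus E'$.

*Step 2: iteration with shrinking periods.* Let $K\ge1$, and let $R_0$ be a power of two in $[K\sqrt k,2K\sqrt k)$. For $0\le i\le\log_8k$, apply Step 1 with

$$R_i=2^{-i}R_0,\quad\tau_i=8^{-i}k,\quad E_0=T+R_0\mathbb Z^2,\quad E_i=E_{i-1}'+R_i\mathbb Z^2\ \ (i\ge1).$$

Each $R_i$ is an integer. The last exceptional set has fewer than one class and so is empty. Thus every $x\in T$ lies in some $E_i\setminus E_i'$. Moreover,

$$\beta_i\le CK^{-1}2^{-i/2},\qquad\gamma_i\le CK^2\sqrt k\,2^{-i/2},$$

with $C$ independent of $K$. Choose $K$ so that $\sum\beta_i\le\eta$, and add the functions from Step 1. ∎

The weight pays for localization across one line through each point. Localization along that line is possible when the density is below the Nyquist rate.

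**Lemma 3.2.** *Let $h,r_1,M_1>0$ and $0<D_1<\omega$. Let $T\subset\mathbb R^2$ be an $h$-separated set of $k$ points containing $0$. Suppose that at most $D_1M_1/\pi$ of them lie within $r_1$ of any segment of length $M_1$. Then there is an entire $f$ with $f(0)=1$, $f=0$ on $T\setminus\{0\}$, and*

$$|f(z)|\le e^{C\sqrt k}(1+|z|)^2e^{\omega|y|},$$

*where $C$ depends only on $h,r_1,M_1,D_1,\omega$.*

*Proof.* Choose $a>1$ and $\omega_1$ with $aD_1<\omega_1<\omega$. Choose a positive integer $m$ with $1+1/m<a$, and $M>1$ so large that

$$aD_1e^{2M_1/\sqrt{M^2-1}}(1-M^{-2})^{-3/2}\le\omega_1. \tag{4}$$

*Step 1: a pole in a thin tube.* On $\mathbb C^2$ put

$$G_0=(1+\tfrac1m)\log(|\zeta_1|^2+|\zeta_2|^{2m})+K,\qquad G_1=a\log(1+|\zeta_1|^2/M^2)+|\zeta_2|^2,$$

with $K$ so large that $G_0>G_1$ on the unit sphere. Let $G$ equal $G_0$ in the unit ball and $\max(G_0,G_1)$ outside. Then $G$ is psh. Since $G_1-G_0\to\infty$ at infinity, $\Psi=G-G_1$ has compact support in some $B(0,\rho)$ with $\rho>1$.

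The function $\Psi$ is bounded above and continuous away from $0$. Also, $e^{-\Psi}$ is not integrable near $0$, since its integral in $\zeta_1$ has order $|\zeta_2|^{-2}$.

By separation, any ball of radius $\rho$ contains at most $N_0=N_0(h,\rho)$ points of $T$. Put $\delta=\min(r_1,1)/(3\rho)$. Apply Lemma 3.1 with $\Lambda=4aN_0^2\delta^{-2}$ and $\eta=2(\omega-\omega_1)$. For a real unit vector $\mathbf e_x\perp\mathbf n_x$, set

$$\Psi_x(z)=\Psi\big(\mathbf e_x\cdot(z-x),\ \delta^{-1}\mathbf n_x\cdot(z-x)\big).$$

This function is supported in $U_x=\{z\in B(x,\rho):|\mathbf n_x\cdot(z-x)|<\delta\rho\}$. There, as distributions,

$$\mathcal L\Psi_x(\xi)\ge-S_x(z)|\xi|^2-\delta^{-2}|\mathbf n_x\cdot\xi|^2,\qquad S_x(z)=\frac{aM^2}{(M^2+|\mathbf e_x\cdot(z-x)|^2)^2}. \tag{5}$$

*Step 2: the total weight.* Put $H=(M^2+|y|^2)^{1/2}$. We claim that

$$\Phi=2\omega_1H+\varphi+\sum_{x\in T}\Psi_x$$

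is psh. Differentiation gives

$$\mathcal L(2\omega_1H)(\xi)\ge\tfrac12\omega_1M^2H^{-3}|\xi|^2. \tag{6}$$

Fix $z$ and let $T_z=\{x\in T:z\in U_x\}$, which we may assume nonempty. Averaging (3) gives

$$\mathcal L\varphi(\xi)\ge\frac\Lambda{N_0}\sum_{x\in T_z}|\mathbf n_x\cdot\xi|^2.$$

Half of this absorbs the last terms in (5). It remains to absorb $S|\xi|^2$, where $S=\sum_{x\in T_z}S_x(z)\le aN_0$.

Suppose first that two of the vectors $\mathbf n_x$, $x\in T_z$, form an angle with sine at least $\delta$. Then $\sum|\mathbf n_x\cdot\xi|^2\ge\delta^2|\xi|^2/2$, so the other half is at least $aN_0|\xi|^2$.

Otherwise all these vectors are, up to sign, within $2\delta$ of one of them, $\mathbf n$. Hence $|\mathbf n\cdot(z-x)|\le3\delta\rho\le r_1$ on $T_z$. Let $\mathbf e\perp\mathbf n$ be a real unit vector and put $t_x=\mathbf e\cdot(x-\operatorname{Re}z)$. By hypothesis, each interval of length $M_1$ contains $t_x$ for at most $D_1M_1/\pi$ points $x\in T_z$. Also

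$$|\mathbf e_x\cdot(z-x)|^2\ge|z-x|^2-1\ge t_x^2+|y|^2-1.$$

The logarithmic derivative of $t\mapsto(H^2-1+t^2)^{-2}$ has modulus at most $2/\sqrt{M^2-1}$. Comparing the sum with an integral and using (4), we get

$$S\le aM^2\frac{D_1}\pi e^{2M_1/\sqrt{M^2-1}}\int_{\mathbb R}\frac{dt}{(H^2-1+t^2)^2}\le\tfrac12\omega_1M^2H^{-3},$$

since the integral equals $\frac\pi2(H^2-1)^{-3/2}$. By (6), the claim follows.

*Step 3: interpolation.* We have $\Phi\le2\omega|y|+C$ everywhere, and $\Phi\ge-C\sqrt k$ for $h/4\le|z|\le h/2$. Take a smooth $\chi$ supported in $B(0,h/2)$ and equal to one on $B(0,h/4)$. Solve $\bar\partial u=\bar\partial\chi$ by Hörmander's theorem.

Near each $x\in T$, the function $u$ is holomorphic and $e^{-\Phi}$ is not integrable. Hence $u(x)=0$. So $f=\chi-u$ is entire, takes the required values, and satisfies

$$\int|f|^2e^{-2\omega|y|}(1+|z|^2)^{-2}\le e^{C\sqrt k}.$$

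The mean value inequality on unit balls gives the pointwise bound. ∎

We return to the sphere. Put

$$\lambda(k)=\sqrt k\quad\text{if }D<1,\qquad\lambda(k)=k\quad\text{if }D\ge1.$$

Let $v_{[i]}$ be the $i$th largest of the numbers $|v_j|$, and zero if $i>n$.

**Lemma 3.3.** *Under Assumption 2.1, if $L\ge L_0$, $k\ge1$, and $\lambda(k)\le cL$, then*

$$\|v\|_\infty\le e^{C\lambda(k)}\big(\|Av\|_2+v_{[k+1]}\big)\qquad\text{for all }v\in\mathbb R^n. \tag{7}$$

*Proof.* Let $J$ index the $k$ largest entries of $v$ in modulus. Put $u=W^{1/2}v$, and let $j_0$ maximize $|u_j|$ on $J$. Rotate $\boldsymbol x_{j_0}$ to the north pole and put $\boldsymbol y_j=L(\boldsymbol x_j-\boldsymbol x_{j_0})$.

With $E=e^{C\lambda(k)}$, we first construct a function $F$ on $\mathbb R^3$ whose spectrum lies in a ball $|\xi|\le\omega_2$ of fixed radius $\omega_2<1$, such that

$$F(0)=1,\qquad|F(\boldsymbol y_j)|\le Ee^{-cL}\ \ (j\in J\setminus\{j_0\}),\qquad|F(\boldsymbol y)|\le E(1+|\boldsymbol y|)^{-3}. \tag{8}$$

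We use the functions $g_N(\boldsymbol y)=\operatorname{sinc}(\eta|\boldsymbol y|/N)^N$, whose spectrum lies in $|\xi|\le\eta$.

*Case $D<1$.* There are $M_0,r_0>0$ and $D_0<1$ with $N_L(M_0,r_0)\le D_0M_0/\pi$ for large $L$. Fix a small $\alpha>0$ with $D_1=D_0/\cos2\alpha<1$. Let $T$ consist of the first two coordinates of those $\boldsymbol y_j$, $j\in J$, whose nodes are within $\alpha$ of the pole. This set is $(h\cos\alpha)$-separated.

Put $M_1=M_0\cos2\alpha$ and $r_1=\frac12r_0\cos2\alpha$. For large $L$, a segment of length $M_1$ that comes within $r_1$ of $T$ lifts to a spherical curve of length at most $M_0/L$ and bounded curvature. This curve stays within $O(L^{-2})$ of the great-circle arc joining its ends. Hence Lemma 3.2 applies with any fixed $\omega\in(D_1,1)$.

Take $\eta=(1-\omega)/3$, $N=\lfloor\eta\alpha L/(2e)\rfloor$, and

$$F(\boldsymbol y)=f(y_1,y_2)\,g_5(\boldsymbol y)\,g_N(\boldsymbol y).$$

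By the Paley–Wiener–Schwartz theorem, its spectrum lies in $|\xi|\le\omega+2\eta<1$. A node farther than $\alpha$ from the pole has $|\boldsymbol y_j|\ge\alpha L/2$, so $|g_N(\boldsymbol y_j)|\le e^{-N}$. This gives (8).

*Case $D\ge1$.* Consider sums $V(\xi)=\sum_{j\in J}a_je^{i\xi\cdot\boldsymbol y_j}$. Take a Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in the unit ball. By separation, there is a fixed $R\ge1$ with $\sum_{j\ne i}|\chi(R(\boldsymbol y_j-\boldsymbol y_i))|\le\frac12$ for all $i$. Choosing $i$ with $|a_i|$ largest gives

$$\max_j|a_j|\le2\Big|\sum_ja_j\chi(R(\boldsymbol y_j-\boldsymbol y_i))\Big|\le C\sup_{|\xi|\le R}|V|\le e^{Ck}\sup_{|\xi|\le1/2}|V|.$$

The last step is Turán's inequality on lines through the origin. By the Hahn–Banach theorem, $V\mapsto a_{j_0}$ is represented by a measure $\vartheta$ on $|\xi|\le\frac12$ of total variation at most $e^{Ck}$. Then $F(\boldsymbol y)=g_5(\boldsymbol y)\int e^{i\xi\cdot\boldsymbol y}d\vartheta(\xi)$, with $\eta=\frac14$, satisfies (8).

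*Passage to a polynomial.* By (8) and Plancherel's theorem, $\|\widehat F\|_1\le CE$. For $0\le\omega'\le\omega_2$, the Chebyshev series of $e^{iL\omega't}$ on $[-1,1]$, truncated at degree $L$, has error at most $C_re^{L(\omega_2\sinh r-r)}$ for every $r>0$. For small fixed $r$ this is $Ce^{-cL}$. Applying this to each plane wave in $F$ gives a complex $p\in\mathbb P_L$ with

$$|p(\boldsymbol x)-F(L(\boldsymbol x-\boldsymbol x_{j_0}))|\le CEe^{-cL}\quad\text{on }\mathbb S^2.$$

If $\lambda(k)/L$ is small enough and $L$ is large, it follows that

$$|p(\boldsymbol x_{j_0})-1|+\sum_{j\in J\setminus\{j_0\}}|p(\boldsymbol x_j)|\le\tfrac12,\qquad\sum_j|p(\boldsymbol x_j)|\le CE,\qquad\|p\|_{L^2}\le CE/L.$$

Since $|\sum_jp(\boldsymbol x_j)u_j|\le\|p\|_{L^2}\|Av\|_2$, we obtain

$$\tfrac12|u_{j_0}|\le CEL^{-1}\|Av\|_2+CE\max_{j\notin J}|u_j|.$$

The weight bounds in (2) turn this into (7). ∎

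The last step is a variant of the argument of Foucart and Lai [13].

**Theorem 3.4.** *Let Assumption 2.1 hold, and let $L\ge L_0$, $s\ge1$, and $0<q\le1$.*

(i) *If $\lambda(s)\le cL$, then $\mu_s(L)\ge e^{-C\lambda(s)}$.*

(ii) *Let $\lambda(s)\le c\min(q^{-1},L)$. If $v^*$ and $\hat v$ are feasible for (1), $v^*$ is $s$-sparse, and $\|\hat v\|_q\le\|v^*\|_q$, then*

$$\|\hat v-v^*\|_2\le e^{C\lambda(s)}\sigma.$$

*In particular, $s_q(L)\ge\lfloor c\min(q^{-1},L)\rfloor$ always, and $s_q(L)\ge\lfloor c\min(q^{-2},L^2)\rfloor$ if $D<1$.*

*Proof.* Part (i) follows from (7) with $k=s$.

For (ii), put $r=\hat v-v^*$ and $J=\operatorname{supp}v^*$. The triangle inequality for $\|\cdot\|_q^q$ gives

$$\|r_{J^c}\|_q^q\le\|r_J\|_q^q\le s\|r\|_\infty^q.$$

At least $4s$ of the $5s+1$ largest entries lie outside $J$, so $r_{[5s+1]}\le4^{-1/q}\|r\|_\infty$. For small $c$ we have $e^{C\lambda(5s)}\le2^{1/q}$. Then (7) with $k=5s$ and $\|Ar\|_2\le2\sigma$ gives $\|r\|_\infty\le4e^{C\lambda(5s)}\sigma$. Finally, $\|r\|_2^2\le\|r\|_\infty^{2-q}\|r\|_q^q\le2s\|r\|_\infty^2$. ∎

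*Remark 3.1.* The error bound in [8, Lemma 3.1] assumes a null space inequality and contains the factor $n^{1/q-1/2}$. In the range of Theorem 3.4(ii), neither is needed.

## 4. Limits of recovery

Call $v$ *$\ell$-null* if $\sum_j\sqrt{w_j}\,v_jp(\boldsymbol x_j)=0$ for all $p\in\mathbb P_\ell$. The $L$-null vectors form $\ker A$. If $v$ is $(\ell+k)$-null and $g\in\mathbb P_k$, then $gv=(g(\boldsymbol x_j)v_j)_j$ is $\ell$-null.

We localize null vectors with powers of the Fejér kernel, as is done for lattice configurations in [7, 20]. The function

$$F_\kappa(\theta)=\Big(\frac{\sin(\kappa\theta/2)}{\kappa\sin(\theta/2)}\Big)^2$$

is a polynomial of degree $\kappa-1$ in $\cos\theta$. On $[0,\pi]$ it satisfies

$$F_\kappa(\theta)\le\min\{1,(\pi/(\kappa\theta))^2\},\qquad F_\kappa(\theta)\ge4/\pi^2\ \text{ for }\theta\le\pi/\kappa. \tag{9}$$

Given $q$ and $k\ge1$, put $m=\lceil2/q\rceil$, $\kappa=\lfloor k/m\rfloor+1$, and

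$$g_{\boldsymbol y}(\boldsymbol x)=F_\kappa(\operatorname{dist}(\boldsymbol x,\boldsymbol y))^m. \tag{10}$$

Then $g_{\boldsymbol y}\in\mathbb P_k$, $\kappa\ge qk/3$, and $F_\kappa^3\le g_{\boldsymbol y}^q\le F_\kappa^2$.

**Lemma 4.1.** *Let the nodes and positive weights be arbitrary. Suppose that $v\ne0$ is $(L+k)$-null and $\|v_{S^c}\|_q^q\le\frac14\|v\|_q^q$. Then some cap of radius $C_0/(qk)$ contains more than $s_q(L)$ nodes indexed by $S$. Here $C_0$ is absolute.*

*Proof.* By (9), the integral of $g_{\boldsymbol y}(\boldsymbol x)^q$ over $\boldsymbol y\in\mathbb S^2$ is at least $c\kappa^{-2}$, and it does not depend on $\boldsymbol x$. The region $\operatorname{dist}(\boldsymbol x,\boldsymbol y)>B/\kappa$ contributes at most $\pi^5B^{-2}\kappa^{-2}$. For a large absolute $B$, this is at most a quarter of the total.

Let $J(\boldsymbol y)=\{j\in S:\operatorname{dist}(\boldsymbol x_j,\boldsymbol y)\le B/\kappa\}$. Then

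$$\int\|(g_{\boldsymbol y}v)_{J(\boldsymbol y)^c}\|_q^q\,d\boldsymbol y\le\tfrac12\int\|g_{\boldsymbol y}v\|_q^q\,d\boldsymbol y.$$

Hence for some $\boldsymbol y$, the vector $r=g_{\boldsymbol y}v\in\ker A$ is nonzero and satisfies $\|r_{J^c}\|_q\le\|r_J\|_q$, where $J=J(\boldsymbol y)$. The distinct vectors $r_J$ and $-r_{J^c}$ have the same data. So $r_J$ is not the unique minimizer, and $s_q(L)<|J|$. ∎

**Lemma 4.2.** *Let Assumption 2.1 hold with $D>1$, and decrease $\varepsilon$ so that $(1+2\varepsilon)(1+3\varepsilon)<D$. For every large $s$, there are infinitely many $L$ with the following property. There are $s$ nodes within $1/L$ of a great circle, indexed by $S$, and a real vector $a$ supported on $S$, such that*

$$\|a\|_\infty=1,\qquad\Big|\sum_ja_jp(\boldsymbol x_j)\Big|\le Ce^{-cs}\|p\|_\infty\quad\text{for all }p\in\mathbb P_{L'}. \tag{11}$$

*Proof.* Put $M=\pi s/D$, so that $N(M)\ge s$. For infinitely many $L$, there are a unit-speed great circle $\gamma$, $s$ nodes, and numbers $t_j\in[0,M]$ with $\operatorname{dist}(\boldsymbol x_j,\gamma(t_j/L))\le e^{-s}/L$.

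For large $L$, the bounded function $\tilde p(t)=p(\gamma(t/L))$ has exponential type at most $1+2\varepsilon$. Put $\omega=1+3\varepsilon$, $N=\lfloor\varepsilon^2M/e\rfloor$, and

$$\psi(t)=\operatorname{sinc}(\omega t)\operatorname{sinc}(\varepsilon t/N)^N.$$

The sampling theorem, applied to $t'\mapsto\tilde p(t')\operatorname{sinc}(\varepsilon(t-t')/N)^N$, gives

$$\tilde p(t)=\sum_{l\in\mathbb Z}\tilde p(\pi l/\omega)\,\psi(t-\pi l/\omega).$$

At most $(1+2\varepsilon)\omega M/\pi+1<s$ sampling points lie in $[-\varepsilon M,(1+\varepsilon)M]$. Choose $a$ with $\|a\|_\infty=1$ and $\sum_ja_j\psi(t_j-\pi l/\omega)=0$ for all of them.

For $|t|\ge\varepsilon M$ we have $|\psi(t)|\le e^{-N}(\varepsilon M/t)^2$. Therefore $|\sum_ja_j\tilde p(t_j)|\le Cs^2e^{-N}\|p\|_\infty$. By Bernstein's inequality, replacing $\tilde p(t_j)$ by $p(\boldsymbol x_j)$ changes the sum by at most $Cse^{-s}\|p\|_\infty$. ∎

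**Theorem 4.3.** *Let Assumption 2.1 hold, and let $s\ge1$ and $0<q\le1$.*

(i) *For $L\ge L_0$, we have $s_q(L)\le Cq^{-2}$ and $\mu_s(L)\le Ce^{-c\sqrt s}$.*

(ii) *If $D>1$, then $\liminf_Ls_q(L)\le Cq^{-1}$ and $\liminf_L\mu_s(L)\le Ce^{-cs}$.*

*Proof.* If $D>1$, take $\varepsilon$ as in Lemma 4.2. Put $k=\lfloor\varepsilon L/2\rfloor$. Since $\mu_s\le1$, the bounds on $\mu_s$ need proof only for large $s$.

(i) By (2), $n>\dim\mathbb P_{L+k}$, so there is a nonzero $(L+k)$-null vector $v$. Lemma 4.1 with $S=\{1,\dots,n\}$ gives $s_q(L)\le Cq^{-2}$.

Next normalize $\|v\|_\infty=|v_{j_0}|=1$. Define $g$ by (10) with center $\boldsymbol x_{j_0}$, now with an arbitrary integer $m\ge1$ and $\kappa=\lfloor k/m\rfloor+1$. Then $r=gv\in\ker A$. Let $J$ index the nodes within $e\pi/\kappa$ of the center. We have $|J|\le Cm^2$ and $\|r_J\|_2\ge1$. Summing (9) over dyadic annuli gives

$$\|Ar_J\|_2=\|Ar_{J^c}\|_2\le\|r_{J^c}\|_2\le Cme^{-2m}.$$

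Take $m$ as large as possible subject to $Cm^2\le s$.

(ii) Take $L$, $S$, and $a$ from Lemma 4.2. Since $\|p\|_\infty\le CL\|p\|_{L^2}$ on $\mathbb P_L$, (11) gives $\|Ya\|_2\le CLe^{-cs}$. The $s$-sparse vector $W^{-1/2}a$ has data $Ya$ and norm at least $cL$. This proves the bound on $\mu_s$.

To bound $s_q$, we correct $a$ to an exact null vector. Let $K$ be the reproducing kernel of $\mathbb P_{L'}$, so that $|K|\le CL^2$. Put

$$\tilde a_j=w_j\sum_ia_iK(\boldsymbol x_i,\boldsymbol x_j),\qquad v=L^{-1}W^{-1/2}(a-\tilde a).$$

Assumption 2.1(c) shows that $v$ is $L'$-null, and (11) gives $|\tilde a_j|\le Ce^{-cs}$. Thus $|v_j|\le Ce^{-cs}$ off $S$. For large $s$, we also have $|v_{j_0}|\ge c$ at an index with $|a_{j_0}|=1$.

Let $v'=g_{\boldsymbol x_{j_0}}v$, with $m=\lceil2/q\rceil$ in (10). It is $(L+k)$-null because $L+2k\le L'$. By (9) and separation,

$$\|v'_{S^c}\|_q^q\le Cq^{-2}e^{-cqs},\qquad\|v'\|_q^q\ge c.$$

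For fixed $q$, choose $s$ so large that Lemma 4.1 applies to $v'$ and $S$. The nodes of $S$ are separated and lie within $1/L$ of a great circle. Hence a cap of radius $C_0/(qk)$ contains at most $C/q$ of them. ∎

*Remark 4.1.* For fixed $q$, such as the value $1/2$ used in [8], the null space condition [8, (23)] therefore fails for a null vector and a support of bounded size, however large $L$ is.

*Remark 4.2.* Any $2(L+k)+2$ nodes on a circle support a nonzero $(L+k)$-null vector. Suppose a grid has a ring of equally spaced nodes, of radius bounded below, with between $2(1+\varepsilon)L+2$ and $CL$ nodes. Then Lemma 4.1 gives $s_q(L)\le C/q$ for all large $L$, without Assumption 2.1. This covers tensor product and HEALPix grids of that resolution.

## 5. Spherical designs on both sides of the threshold

We now show that the design property does not determine which case occurs. The mesh norm of a set is its geodesic covering radius. We use three known facts.

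First, there are absolute $b,C>0$ such that $t$-designs with $n$ nodes and separation at least $bn^{-1/2}$ exist for all $n>Ct^2$ [6]. Second, every $t$-design has mesh norm at most $C/t$ [23]. Third, $\mathbb P_{t+1}$ is reproduced by a kernel satisfying $|K|+t^{-1}|\nabla K|\le Ct^2(1+t\operatorname{dist})^{-3}$ [9, section 2.6].

Summing the last estimate over an $r$-separated set $Z$ gives, for $Q\in\mathbb P_{t+1}$,

$$\sum_{\boldsymbol z\in Z}\ \max_{\operatorname{dist}(\boldsymbol x,\boldsymbol z)\le1/t}\big(|Q(\boldsymbol x)|+t^{-1}|\nabla Q(\boldsymbol x)|\big)\le C(t^2+r^{-2})\|Q\|_{L^1}. \tag{12}$$

The next lemma adapts the degree argument of Bondarenko, Radchenko, and Viazovska [5].

**Lemma 5.1.** *Given $b,B>0$, there are $c,C>0$ with the following property. Let $X$ have $n$ nodes and separation at least $b\ell$, where $\ell=n^{-1/2}$. Let $Z\subset X$ have mesh norm at most $B\ell$. Suppose that $t\ell\le c$, $0<\delta\le c\ell$, and*

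$$\Big|\sum_{\boldsymbol x\in X}P(\boldsymbol x)\Big|\le\delta n\|\nabla P\|_{L^1}\quad\text{for all }P\in\mathbb P_t\text{ of mean zero}. \tag{13}$$

*Then $X$ can be made a $t$-design by moving only the nodes of $Z$, each by at most $C\delta$.*

*Proof.* The components of $\nabla P$ lie in $\mathbb P_{t+1}$. Cover the sphere by the caps of radius $B\ell$ about $Z$. Then (12) gives

$$\|\nabla P\|_{L^1}\le C\ell^2\sum_Z|\nabla P|+Ct\ell\|\nabla P\|_{L^1}.$$

For small $t\ell$, it follows that $\sum_Z|\nabla P|\ge2c_1n\|\nabla P\|_{L^1}$ with $c_1>0$.

Obtain $X(P)$ by moving each $\boldsymbol z\in Z$ to

$$\exp_{\boldsymbol z}\big(\delta'\nabla P(\boldsymbol z)/\max(|\nabla P(\boldsymbol z)|,c_1)\big).$$

If $P$ has mean zero and $\|\nabla P\|_{L^1}=1$, then Taylor's formula, (12), and (13) give

$$\sum_{X(P)}P\ge n\big(-\delta+c_1\delta'-Ct\delta'^2\big).$$

This is positive for $\delta'=4\delta/c_1$ and small $c$.

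On the space of mean-zero polynomials, map $P$ to the Riesz representative of $Q\mapsto\sum_{X(P)}Q$. This map is continuous, and its inner product with $P$ is positive when $\|\nabla P\|_{L^1}=1$. By Brouwer's theorem it has a zero, at which $X(P)$ is a $t$-design. ∎

**Theorem 5.2.** *For any $0<d_1<d_2$, there is a family of spherical $3L$-designs, defined for all large $L$, that satisfies Assumption 2.1 and has $d_1\le D\le d_2$.*

*Proof.* Put $t=3L$. Start from a $KL$-design with $n\asymp K^2L^2$ nodes, separation at least $b\ell$, and mesh norm at most $C\ell$. These constants are absolute. The integer $K$ will be large but independent of $L$.

*Step 1: insert a ring.* Take $\lceil2d_1L\rceil$ equally spaced points on the equator, and move the nearest node onto each. Xiao and Zhuang [22] use a similar replacement to extend prescribed sets to designs. For large $K$, the moved nodes are distinct and the separation is still at least $b\ell/2$. Applying (12) to the ring shows that (13) holds with $\delta=C(1+d_1^2)K^{-2}\ell$.

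Take a maximal $B\ell$-separated subset of the sphere and the disjoint open caps of radius $B\ell/2$ about its points. For a large absolute $B$, each cap contains at least three nodes. For large $K$, it contains at most one ring node.

Put one non-ring node from each cap into $X'$, and all other non-ring nodes into $X''$. Both sets have mesh norm at most $3B\ell/2$. All further moves will total at most $b\ell/8$ per node. Thus, for large $K$, Lemma 5.1 is available with $Z=X'$ or $Z=X''$. By (12), moves of size $\theta\ell$ increase $\delta$ in (13) by at most $C\theta\ell$.

*Step 2: remove other alignments.* Fix $M$ with $5\pi/M\le d_2-d_1$. Call a set *$r$-scattered* if no three of its points lie within $r/L$ of an arc of length $M/L$.

For every small $\theta>0$, either of $X'$ and $X''$ can be made $r$-scattered by moves of at most $\theta\ell$, with $r>0$ independent of $L$. To see this, place the points one at a time. Only boundedly many pairs already placed are close enough to matter. Each pair is at distance at least $b\ell/4$, so it excludes only a band of width $Cr/L$ about its great circle. Since $L\ell\asymp1/K$, for small $r$ these bands do not cover a cap of radius $\theta\ell$.

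Make $X'$ $r'$-scattered, and obtain a $t$-design by moving $X''$. Then make $X''$ $r''$-scattered, and restore the design by moving $X'$. In this second round, choose $\theta$ so small that $X'$ moves by at most $r'/(2L)$.

A sufficiently thin neighborhood of an arc of length $M/L$ now contains at most four non-ring nodes. Hence $N(M)\le d_1M/\pi+5$, which gives $D\le d_2$. The ring alone gives $D\ge d_1$. ∎

## 6. Concluding remarks

Under Assumption 2.1, no cubature rule lets model (1) recover all signals with more than $Cq^{-2}$ spikes. When $D\ne1$, this order is attained as $q\to0$, in the lower limit over $L$, exactly when $D<1$. Otherwise the order is $q^{-1}$. Well-separated spherical designs occur in both classes, so equal weights and good separation do not decide the order.

At $D=1$ we have proved only that the order lies between $q^{-1}$ and $q^{-2}$. The recovery guarantees apply to feasible points whose objective value is at most that of the true signal, such as global minimizers. They do not assert that a local method finds such a point.
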